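\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sM}{\mathsf{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An Exact Edge Law for Isotropic Complex Gaussian Hankel Matrices,
with a McMillan Degree Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The McMillan degree of a linear system can be bounded from below by counting
the singular values of a noisy Hankel matrix that exceed a bound on the norm
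of the noise. The best such bound is a quantile of the norm of a random Hankel
matrix. We determine the limiting joint law of the largest singular values in
two models of independent circular complex Gaussian noise, where earlier
results gave the norm only up to a constant factor. In the isotropic model,
whose density on $n\times n$ Hankel matrices is proportional to
$\exp(-\|\bG\|_F^2)$, the probability that $\|\bG\|_2^2\le2\log n+\tau$ tends
to $4e^{-\tau}\mathrm K_1(2e^{-\tau/2})^2$. In the one-sided model the $k$th
antidiagonal has variance $1/(k+\alpha)$. There, for $\alpha=1$, the limit of
$\|\bG\|_2^2-2\log n$ is a sum of two independent Gumbel variables, and the
limiting gaps are independent and semi-Poisson. The proof uses the Lax pairs
of the cubic Szeg\H{o} equation. In both models the resulting McMillan degree
lower bound has asymptotically exact worst-case confidence. For a fixed stable
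system and a small enough noise level it also finds every mode with high
probability, uniformly over all long records, although the norm of the noise
diverges. Identically distributed noise and real noise are not covered.
\end{abstract}

\section{Introduction}
A discrete-time, linear time-invariant system is described by its impulse
response $h\in\ell_1(\mathbb N)$. Its \emph{McMillan degree} $\cM(h)$ is the
least $r$ for which $h_k=\mathbf c^*\mathbf A^k\mathbf b$ for all $k$, with
$\mathbf A\in\C^{r\times r}$ and $\mathbf b,\mathbf c\in\C^r$. This number can
be read from the Hankel matrices $\bH_n=[h_{j+k}]_{j,k=0}^{n-1}$.

\begin{theorem}[Ho and Kalman \cite{HK}]\label{thm:HK}
$\cM(h)=\sup_n\rank\bH_n$.
\end{theorem}

An experiment supplies only $\widetilde h_k=h_k+\epsilon g_k$ for
$k\le2n-2$, where $g$ is noise and $\epsilon>0$ is its level. The observed
Hankel matrix is then $\widetilde\bH_n=\bH_n+\epsilon\bG_n$, with
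$\bG_n=[g_{j+k}]$.

\subsection{Lower Bound}
Write $\sigma_j$ for the $j$th largest singular value. Weyl's inequality and
Theorem~\ref{thm:HK} give
\begin{equation}\label{eq:weyl}
 \cM(h)\ge\#\{j:\sigma_j(\widetilde\bH_n)>\epsilon\|\bG_n\|_2\}.
\end{equation}
Hokanson \cite{Hok} made this bound usable by estimating $\|\bG_n\|_2$, with
explicit constants, through a circulant embedding. He found that simulated
quantiles of $\|\bG_n\|_2$ do noticeably better, and that his estimate loses
the correct growth rate when it must allow a general covariance. Two questions
arise. What is the distribution of $\|\bG_n\|_2$? And which modes are detected
when its true quantile is used?

\subsection{Noise Models}
We answer these questions for large $n$ in two models. In both, the $g_k$ are
independent, centered, circular complex Gaussian variables.

\subsubsection{Isotropic Noise}
Let $d_k=\min(k+1,2n-1-k)$ be the length of the $k$th antidiagonal, and take
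$\E|g_k|^2=1/d_k$. Then $\bG_n$ has density proportional to
$\exp(-\|\bG_n\|_F^2)$, so it is the standard Gaussian element of the space of
Hankel matrices. This is the noise that remains when all entries of $\bH_n$
are measured independently and the antidiagonals are averaged.

\subsubsection{One-sided Noise}
Fix $\alpha>0$ and take $\E|g_k|^2=1/(k+\alpha)$. For integer $\alpha$ this is
the result of averaging $k+\alpha$ measurements of $h_k$.

\subsection{Related Problems}
The norm of the isotropic matrix also governs the analysis by Cai, Qu, Xu,
and Ye \cite{CQXY} of the recovery of exponential sums by nuclear norm
minimization. Reversing the columns does not change singular values, so our
results apply equally to the standard Gaussian element of the space of complex
Toeplitz matrices.

\subsection{Contributions}
Theorem~\ref{thm:main} gives the limiting joint law of the largest singular
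values of $\bG_n$ in both models, including the additive constant in the
centering. Theorem~\ref{thm:order} uses it to calibrate \eqref{eq:weyl}
exactly as $n\to\infty$. It also shows that the calibrated count is much more
powerful than Weyl's inequality suggests. That inequality guarantees detection
of the $j$th mode only when $\sigma_j(\bH_n)$ is at least of order
$\epsilon\sqrt{\log n}$. We show that for a fixed system one small enough
$\epsilon$ works for all large $n$.

\section{Background}
\subsection{Structured Random Matrices}
For identically distributed Gaussian entries, Meckes \cite{Mec} showed that
the norm of a Hankel or Toeplitz matrix has order $\sqrt{n\log n}$. The
leading constant was found by Sen and Vir\'ag \cite{SV} for symmetric Toeplitz
matrices and by Onatski \cite{Ona} for rectangular matrices. For isotropic
noise, \cite{CQXY} proved $\E\|\bG_n\|_2=O(\log n)$. The closest earlier
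result is due to Nishry and Paquette \cite[Thm.~1.7]{NP}. It implies that if
the $g_k$ are independent centered complex Gaussians, then
\begin{equation}\label{eq:NP}
 \E\|\bG_n\|_2^2\le C\log(2n)\,\max_j\sum_{2^j\le k+1<2^{j+1}}\E|g_k|^2 .
\end{equation}
Applied to the two triangular halves of $\bG_n$, this gives the order
$\sqrt{\log n}$ in our models, with an unspecified constant.

Bogomolny and Giraud \cite{BG} give heuristic and numerical evidence that bulk
spacings of structured random matrices are intermediate between the Poisson
and Wigner--Dyson laws. For complex Hermitian Toeplitz matrices they find
approximately the \emph{semi-Poisson} density $4se^{-2s}$. We will meet this
density at the edge of the spectrum.

\subsection{Heuristics for Estimating McMillan Degree}
An old heuristic, reviewed and criticized in \cite{Hok}, says that noise adds
the expected squared norm of a column of $\epsilon\bG_n$ to every squared
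singular value. In our models a version of this is true at the top of the
spectrum (Lemma~\ref{lem:stable}). The shift is about $2\epsilon^2\log n$,
which is twice the expected squared norm of the first column.

\subsection{The Cubic Szeg\H{o} Equation}
For a polynomial $u=\sum_{k\ge0}u_k\zeta^k$ on the unit circle put
$H=[u_{j+k}]$ and $K=[u_{j+k+1}]$. Let $T$ be the Toeplitz operator with symbol
$|u|^2$. The cubic Szeg\H{o} equation is generated by the vector field
$Yu=-iTu$. G\'erard and Grellier \cite{GG10,GG15} found two Lax pairs for it.
In matrix form they read
\begin{equation}\label{eq:lax}
 YH=-i(TH+HT^\top)+iH\bar HH,\qquad YK=-i(TK+KT^\top)+iK\bar KK .
\end{equation}
They also showed that the squared singular values of $H$ and $K$ are action
variables on manifolds of rational symbols \cite{GG12}. Our Gaussian density
is a function of conserved quantities, so it is formally a Gibbs measure; see
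\cite{CT} for a discussion of such measures. This suggests that the gaps
between the actions should be independent exponential variables. The obstacle
is that $Y$ does not preserve the polynomials of a given degree. Most of our
work goes into controlling the resulting error.

\subsection{Gaussian Inequalities}
We use three standard facts about a standard complex Gaussian vector
\cite{Jan,Pis}. A real $s$-Lipschitz function exceeds its mean by $x$ with
probability at most $e^{-x^2/s^2}$. A locally Lipschitz function satisfies
\begin{equation}\label{eq:pisier}
 \|F-\E F\|_{L^p(\prob)}\le C\sqrt p\,\|\nabla F\|_{L^p(\prob)},\qquad p\ge2.
\end{equation}
Finally, by hypercontractivity, a polynomial $F$ of bounded degree satisfies
$\prob[|F|>x\|F\|_{L^2(\prob)}]\le C\exp(-cx^c)$.

\section{Random Hankel Matrix Edge Law}
Let $S_1$ have the Gamma distribution with shape $\alpha$ and unit scale. Let
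$S_1'$ and all increments $S_{j+1}-S_j$ and $S'_{j+1}-S'_j$ be standard
exponential variables, with everything independent. Denote by $\mathrm K_\alpha$
the modified Bessel function of the second kind.

\begin{theorem}\label{thm:main}
As $n\to\infty$, the sequence $(n^2e^{-\sigma_j(\bG_n)^2})_{j\ge1}$ converges
in finite-dimensional distributions.
\begin{itemize}
\item For one-sided noise the limit is $(S_jS_j')_{j\ge1}$.
\item For isotropic noise the limit is the increasing rearrangement of two
independent copies of $(S_jS_j')_{j\ge1}$ with $\alpha=1$.
\end{itemize}
In particular $\prob[\,\|\bG_n\|_2^2\le2\log n+\tau\,]\to p(\tau)$, where
\begin{equation}\label{eq:p}
 p(\tau)=\begin{cases}
 2\,\Gamma(\alpha)^{-1}e^{-\alpha\tau/2}\,\mathrm K_\alpha(2e^{-\tau/2}),
   &\text{one-sided noise};\\[2pt]
 4e^{-\tau}\,\mathrm K_1(2e^{-\tau/2})^2,&\text{isotropic noise}.
 \end{cases}
\end{equation}
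\end{theorem}

The proof has three components. We first show that leading singular vectors
interact weakly with the middle antidiagonals, which reduces the problem to a
triangular Hankel matrix. We then add one antidiagonal at a time and show that
the top of the spectrum converges after a deterministic shift. Finally we
identify the limit by integrating by parts along vector fields related to
\eqref{eq:lax}.

\subsection{Asymptotic Growth}
In both models $\|\bG_n\|_2\sim\sqrt{2\log n}$, with fluctuations of order
$(\log n)^{-1/2}$. For one-sided noise with $\alpha=1$ the limit of
$\|\bG_n\|_2^2-2\log n$ is the sum of two independent standard Gumbel
variables. This is the law that Fyodorov and Bouchaud \cite{FB} obtained for
the maximum of a logarithmically correlated field on the circle; see Remy
\cite{Rem}. We do not use those results. In the same case the normalized gaps
$\frac j2(\sigma_j^2-\sigma_{j+1}^2)$ converge to independent variables with
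the semi-Poisson density.

\subsection{Bounds on Noise}
Put $N=n-1$ and $L=\log N$. We identify a vector $(f_k)$ with the function
$\sum f_k\zeta^k$ on the unit circle. Integrals are taken with respect to
normalized arc length, and $\|\cdot\|$ is the $L^2$ norm or the operator norm.
A bar denotes pointwise conjugation in products of functions and entrywise
conjugation in products of matrices and vectors. The projection $P_I$ keeps
the frequencies in an interval $I$. On trigonometric polynomials of degree
$O(N)$ it is convolution with a kernel of $L^1$ norm $O(L)$.

For a polynomial $U$ of degree at most $2N$ define
\[
 H(U)=[U_{j+k}]_{j,k=0}^N,\qquad A_Uf=H(U)\bar f=P_{[0,N]}(U\bar f).
\]
By the Takagi factorization there is an orthonormal basis with
$A_Uf_j=\sigma_jf_j$. We call the $f_j$ Takagi vectors.

Fix a constant $B$. We call $U$ \emph{admissible} if $U=h+g$, where $h$ is a
deterministic polynomial with $\deg h\le\sqrt N$ and $\sum|h_k|\le B\sqrt L$,
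and the $g_k$ are independent centered circular Gaussians with variances
$0\le v_k\le1/d_k+B/d_k^2$. All estimates below are uniform over admissible
$U$. We write $a\lesssim b$ for $a\le L^{o(1)}b$, and call a quantity
\emph{negligible} if it is $O(L^{-c})$ for every $c$. Set
\[
 \ell=(\log L)^3,\qquad M_k=\lfloor Ne^{-k\ell}\rfloor,\qquad
 U^{(k)}=P_{[M_k,\,2N-M_k]}U\qquad(1\le k\le5).
\]
A \emph{term of level $k$} is a function built from $U^{(k)}$ by a bounded
number of products, conjugations, projections $P_I$, and multiplications by
$\zeta^m$ with $m=O(N)$. It is also a term of every higher level. Only
boundedly many terms and intervals occur below, and their definitions are
deterministic.

\begin{lemma}\label{lem:noise}
For admissible $U$ the following hold with probability $1-O(N^{-1/20})$.
\begin{enumerate}
\item[(a)] $\|P_IU\|_\infty\le CL$, the quantity
$\|P_{[N-M_1,N+M_1]}U\|_\infty$ is negligible, and $\|A_U\|\le C\sqrt L$.
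\item[(b)] $\|A_{U^{(4)}}\|^2\le1.2L$.
\item[(c)] If $\psi$ is a term of level $k\le3$ and $|I|=O(M_{k+1})$, then
$\|P_I(\psi-\E\psi)\|_\infty$ is negligible.
\item[(d)] If $\psi$ is a term of level $3$, then the set
$\{|\psi|>e^{\sqrt{\log L}}\}$ fills at most a fraction $e^{-\ell/3}$ of every
arc of length $2/M_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first two functions have pointwise variances $O(L)$ and
$O(e^{-\ell})$. Their suprema are controlled by a grid of $O(N)$ points, so a
union bound applies. The third claim follows from \eqref{eq:NP} for each
triangular half and from Gaussian concentration with Lipschitz constant
$\sqrt{1+B}$.

(b) Let $d=M_5$, let $\zeta_1,\dots,\zeta_d$ be the $d$th roots of unity, and
put $\chi_j=d^{-1}\sum_{m=0}^{d-1}(\zeta/\zeta_j)^m$. Then
$\sum_j|\chi_j|^2=1$. Let the weight $\varpi_j$ equal $1$ within distance
$L^2/d$ of $\zeta_j$ and $L$ elsewhere. The decay of the Fej\'er kernel gives
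$\sum_j\varpi_j|\chi_j|^2\le1+C/L$. Define
\[
 \Sigma_j=\sup\Big|\int\overline{U^{(4)}}\,xy\Big|,
\]
the supremum being over $x,y$ with frequencies in $[-d,N+d]$ and norm at most
one in $L^2(\varpi_j)$. Writing $xy=\sum_j(\chi_jx)(\bar\chi_jy)$ shows that
$\|A_{U^{(4)}}\|\le(1+C/L)\max_j\Sigma_j$.

The function $U^{(4)}$ has pointwise variance $O(\ell)$, and
$\{\varpi_j=1\}$ is covered by $e^{O(\ell)}$ arcs of length $1/N$. Hence
$\E\Sigma_j\le\E\|U^{(4)}/\varpi_j\|_\infty\le C\ell$. By Cauchy--Schwarz,
$|(xy)_k|^2\le(d_k+2d)\sum_m|x_m|^2|y_{k-m}|^2$. On the frequencies of
$U^{(4)}$ we have $v_k(d_k+2d)\le1+o(1)$. So $\Sigma_j$ is a
$(1+o(1))$-Lipschitz function of the underlying standard Gaussians, and it
exceeds $C\ell+\sqrt{1.1L}$ with probability at most $N^{-1.1+o(1)}$. Sum over
$j$.

(c) A variation of $U^{(k)}$ changes $\psi$ by
$\|\delta\psi\|\le(L+\|U^{(k)}\|_\infty)^C\|\delta U^{(k)}\|$. The coefficients
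of $U^{(k)}$ have variances at most $2/M_k$, and
$\|P_I\delta\psi\|_\infty\le|I|^{1/2}\|\delta\psi\|$. So the value of
$P_I\psi$ at a point has gradient at most
$Ce^{-\ell/2}(L+\|U^{(k)}\|_\infty)^C$. By \eqref{eq:pisier} with $p=3L$, it
deviates from its mean by more than $e^{-\ell/2}L^{C'}$ with probability at
most $N^{-3}$. Take a union bound over a grid.

(d) Average, over an arc of length $4/M_4$, a $1$-Lipschitz function of
$|\psi|$ that rises from $0$ to $1$ just below $e^{\sqrt{\log L}}$. This
average obeys the gradient bound in (c), so it is within $e^{-\ell/2}L^{C'}$
of its mean for all arcs in a grid. The law of $|\psi|$ is rotation invariant.
H\"older's inequality and M.~Riesz's theorem therefore give
$\E|\psi(1)|^2=\E\|\psi\|^2\le\ell^C$. By hypercontractivity the mean of the
average is at most $e^{-\ell}$.
\end{proof}

We call the event in Lemma~\ref{lem:noise} the \emph{good event}. When several
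symbols are involved we intersect their good events.

For $\lambda\in\C$ with $|\lambda|^2\ge1.5L$, a \emph{$\lambda$-pair} for $U$
is a pair $(x,y)$ of polynomials of degree at most $N$ and norm at most one
such that
\[
 \lambda x-A_Uy\quad\text{and}\quad\bar\lambda y-A_Ux\quad\text{are constant functions}.
\]
Then $(y,x)$ is a $\bar\lambda$-pair. A Takagi vector $f$ with
$\sigma^2\ge1.5L$ gives the $\sigma$-pair $(f,f)$. Let $\|f\|_*$ be the $L^2$
norm of $\theta\mapsto\sup_{|\theta'-\theta|\le1/M_4}|f(e^{i\theta'})|$. We
call $f$ \emph{spread} if $f=f'+f''$, where $f',f''$ are trigonometric
polynomials of degree $O(N)$, $\|f'\|_*\le e^{o(\ell)}$, and $\|f''\|$ is
negligible. The norm $\|\cdot\|_*$ is rotation invariant. Being spread is
therefore preserved by $P_I$, by conjugation, and by multiplication by a
trigonometric polynomial of degree $O(N)$ bounded by a power of $L$.

\begin{lemma}\label{lem:spread}
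On the good event, every spread $f$ and every term $\psi$ of level $3$ satisfy
\begin{equation}\label{eq:flat}
 \|\psi f\|\lesssim\|f\|+\text{negligible}.
\end{equation}
If $(x,y)$ is a $\lambda$-pair, then $x$ is spread and
$\|P_{[M_k,N-M_k]}x\|\lesssim L^{-1/2}$ for $k\le3$. If also $\deg U\le N$,
then $\|P_{\ge M_k}x\|\lesssim L^{-1/2}$.
\end{lemma}

\begin{proof}
Averaging over arcs shows that the integral of $|f'|^2$ over the set in
Lemma~\ref{lem:noise}(d) is at most $e^{-\ell/3}\|f'\|_*^2$. Since
$\|\psi\|_\infty\le L^C$, this proves \eqref{eq:flat}.

Write $x=x^\circ+\lambda^{-1}A_{U^{(4)}}y$, and similarly for $y$. The
frequencies of $x^\circ$ lie within $M_4$ of $0$ or $N$, and
$\|x^\circ\|\le2$. The Sobolev and Bernstein inequalities give
$\|x^\circ\|_*\le C$. The map $\lambda^{-1}A_{U^{(4)}}$ has norm at most $0.9$
for $\|\cdot\|$ and at most $CL^2$ for $\|\cdot\|_*$. Iterating the two
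equations $\lceil(\log L)^{3/2}\rceil$ times shows that $x$ and $y$ are
spread. On the stated frequencies $x$ agrees with $\lambda^{-1}U^{(k)}\bar y$,
so \eqref{eq:flat} gives the remaining claims.
\end{proof}

\subsection{Triangular Splitting}
Write $U=u+b$ with $u=P_{\le N}U$. Both $u$ and $b$ are admissible.

\begin{lemma}\label{lem:split}
Fix $j$, and let $\mu=\sigma_j(H(U))^2$ and $\mu'=\sigma_j(H(u)\oplus H(b))^2$.
On the good event, if $\max(\mu,\mu')\ge1.5L$, then
$|\mu-\mu'|\lesssim L^{-1/2}$.
\end{lemma}

\begin{proof}
Call a polynomial $f$ of degree at most $N$ an \emph{edge vector} if it is
spread, $\|f\|=O(1)$, and $\|P_{[M_2,N-M_2]}f\|\lesssim L^{-1/2}$. By
Lemma~\ref{lem:spread}, Takagi vectors of $U$, $u$, or $b$ with
$\sigma^2\ge1.5L$ are edge vectors. The class is closed under bounded linear
combinations of $j$ elements and under $L^{-1/2}A_u$ and $L^{-1/2}A_b$. We
claim that edge vectors satisfy
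\begin{equation}\label{eq:cross}
 |\langle A_uf,A_bf'\rangle|\lesssim L^{-1/2}.
\end{equation}
The frequencies of $u\bar f$ are at most $N$ and those of $b\bar f'$ are
positive. So the inner product equals $\int P_{\ge-N}(u\bar b)\,\bar ff'$.
Replacing $u,b$ by $u^{(1)},b^{(1)}$ changes $P_{\ge-N}(u\bar b)$ negligibly,
because each discarded product has a factor with frequency within $M_1$ of
$N$. The result is a centered term of level $1$. The parts of $f$ and $f'$
within $M_2$ of $0$ or $N$ meet only three frequency intervals of length
$O(M_2)$ of this term, and Lemma~\ref{lem:noise}(c) applies. The other parts
are handled by \eqref{eq:flat}. This proves \eqref{eq:cross}.

Put $Df=(A_uf,A_bf)$ and $D'(f_1,f_2)=A_uf_1+A_bf_2$. Since
$\langle Df,F\rangle=\langle D'F,f\rangle$, Cauchy--Schwarz gives
\[
 \frac{\|D'Df\|}{\|Df\|}\ge\frac{\|Df\|}{\|f\|},\qquad
 \frac{\|DD'F\|}{\|D'F\|}\ge\frac{\|D'F\|}{\|F\|}.
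\]
By \eqref{eq:cross}, on edge vectors $\|Df\|^2$ and $\|A_Uf\|^2$ differ by
$\lesssim L^{-1/2}$, as do $\|D'F\|^2$ and $\|(A_u\oplus A_b)F\|^2$. If
$\mu\ge\mu'$, map the span of the first $j$ Takagi vectors of $U$ by $D$ and
apply the min--max principle. If $\mu'\ge\mu$, do the same for the direct sum
with $D'$.
\end{proof}

\subsection{Bounds at the Last Antidiagonal}
From now on $u$ is admissible of degree at most $N$, and $H=H(u)$. The matrix
$J=H(\zeta^N)$ reverses the coordinates.

\begin{lemma}\label{lem:boundary}
There is a deterministic $\kappa$ with $0\le\kappa\lesssim1$ such that, on the
good event, any two $\lambda$-pairs $(x,y)$ and $(x',y')$ for $u$ satisfy
\begin{align}
 \|HJx\|+\|H^*HJx\|&\lesssim L^{-1/2},\label{eq:b1}\\
 |\lambda\,x^\top Jx'|&\lesssim L^{-1},\label{eq:b2}\\
 \Big|\int\bar\omega\,xx'\Big|&\lesssim L^{-1}
   \quad\text{for }\omega=P_{>N}(u^2)\text{ or }P_{>N}(\zeta u^2),\label{eq:b3}\\
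 \Big|\int\bar\omega\,xx'-\frac{\kappa}{\lambda^2}\int u\,\overline{yy'}\Big|
   &\lesssim L^{-1}\quad\text{for }\omega=P_{>N}(|u|^2u).\label{eq:b4}
\end{align}
The left sides are always at most $(L+\|u\|_\infty)^C$. Hence their suprema
over all $\lambda$ and all pairs obey the same bounds in $L^p(\prob)$ for each
fixed $p$.
\end{lemma}

\begin{proof}
Let $q=P_{>N}((u^{(1)})^2)$, a centered term of level $1$. By
Lemma~\ref{lem:noise}(a) and (c), $u_N$ is negligible, and both
$P_{\ge N}(u^2)$ and $P_{>N}(u^2)$ differ negligibly from $q$ in the supremum
norm. We omit negligible errors below.

Put $f=HJx=\zeta^{-N}P_{\ge N}(ux)$, which is spread. We have
$\lambda x=\gamma+A_uy$ with a constant $|\gamma|\le C|\lambda|$, and
$P_{\ge N}(uA_uy)=P_{\ge N}(u^2\bar y)$. Thus
$f=\lambda^{-1}\zeta^{-N}P_{\ge N}(q\bar y)$, and \eqref{eq:flat} gives
$\|f\|\lesssim L^{-1/2}$. In $P_{<M_2}f$, the part $P_{<M_2}y$ meets only
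$O(M_2)$ frequencies of $q$, while $\|P_{\ge M_2}y\|\lesssim L^{-1/2}$. So
$\|P_{<M_2}f\|\lesssim L^{-1}$. Now
\[
 \|H^*f\|=\|A_uf\|\le C\sqrt L\,\|P_{<M_2}f\|+\|u^{(2)}\overline{P_{\ge M_2}f}\|
 \lesssim L^{-1/2},
\]
which proves \eqref{eq:b1}. Next,
$\lambda x^\top Jx'=\gamma'x_N+\langle f,y'\rangle$ with
$|\gamma'x_N|\le C|u_N|$. Splitting $\langle f,y'\rangle$ at the frequency
$M_2$ proves \eqref{eq:b2}.

The function $\lambda x-u\bar y$ has no positive frequencies, and the same is
true for $(x',y')$. Using this twice gives
$P_{>N}(xx')=\lambda^{-2}P_{>N}(u^2\overline{yy'})$. For each of our choices
of $\omega$ it follows that
\begin{equation}\label{eq:reflect}
 \int\bar\omega\,xx'=\lambda^{-2}\int\bar\omega q\,\overline{yy'}.
\end{equation}
In \eqref{eq:b3} the function $\bar\omega q$ is a term of level $1$, so
\eqref{eq:flat} finishes the proof.

For \eqref{eq:b4} put $u_-=P_{<M_3}u$, $\kappa=\E|q(1)|^2$, and
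$\beta=|q|^2-\kappa$. Lemma~\ref{lem:noise}(c) gives
$\omega=P_{>N}(q\bar u)=q\bar u_-+\omega'$, where
$\omega'=P_{>N}(q\overline{u^{(3)}})$. Thus
\[
 \bar\omega q=\kappa u+\beta u_-+\overline{\omega'}q-\kappa u^{(3)} .
\]
The last two summands are covered by \eqref{eq:flat}. It remains to show that
$|\int\beta u_-\overline{yy'}|\lesssim1$. Recall that $\|u_-\|_\infty\le CL$.
Split $y$ and $y'$ at $M_2$ into low and high parts. The two low parts
contribute negligibly by Lemma~\ref{lem:noise}(c), and the two high parts
contribute $\lesssim1$. By symmetry it suffices to bound
$\int\beta u_-\overline{y_+y'}$, where
\[
 y_+=P_{\ge M_2}y=\bar\lambda^{-1}u^{(2)}\bar x
      -\bar\lambda^{-1}P_{<M_2}(u^{(2)}\bar x).
\]
Splitting $x$ at $M_3$ shows that the last summand has norm $\lesssim L^{-1}$,
so it contributes $\lesssim1$. The first summand contributes
$\lambda^{-1}\int\beta\overline{u^{(2)}}\,u_-\,x\overline{y'}$. Here
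$\beta\overline{u^{(2)}}$ is a combination of two centered terms of level $2$.
Split $x$ and $y'$ at $M_3$. The two low parts again contribute negligibly,
and the rest is $\lesssim L^{-1/2}\cdot L\cdot L^{-1/2}$.

The crude bounds are immediate; for \eqref{eq:b2} use
$\|P_{\ge1}x\|\le\|H\|/|\lambda|$. The moments of $\|u\|_\infty$ grow only like
powers of $L$, which gives the last assertion.
\end{proof}

\subsection{Convergence of the Edge}\label{sec:conv}
Let $g$ be an infinite sequence of one-sided noise with $\alpha\ge1/B$. For
each $N$ take $u=P_{\le N}(h+g)$, and let $H$ and $K$ be the matrices
$[u_{j+k}]$ and $[u_{j+k+1}]$ of size $N+1$. Put
$a_N=2(\log\Gamma)'(N+1+\alpha)$. Then $a_N-a_{N-1}=2/(N+\alpha)$, and
$a_N=2\log N+o(1)$ for fixed $\alpha$. For a spectral parameter $w$ write
\[
 z=a_N+w,\qquad\lambda=\sqrt z,\qquad
 m_N(w)=\lambda\,e_0^\top(z-H\bar H)^{-1}e_0,\qquad
 \cH=\begin{bmatrix}0&H\\ \bar H&0\end{bmatrix}.
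\]
Thus $m_N$ is the first diagonal entry of $(\lambda-\cH)^{-1}$. A smooth
$\phi>0$ on $\mathbb R$ is called \emph{tame} if $|\phi'|+|\phi''|\le C\phi$
and $\phi(x)\le Ce^{4x}$. Examples are $e^{4x}$, the function
$\phi_0(x)=1/(1+e^{-4x})$, and $\phi_0+\phi_1$ for any smooth $\phi_1$ that
rises from $0$ to $1$ on a bounded interval.

\begin{lemma}\label{lem:stable}
Suppose $N_0$ is large, $\deg h\le\sqrt{N_0}$, and
$\sum|h_k|\le B\sqrt{\log N_0}$. For tame $\phi$ put
$F_N=\log(1+\tr\phi(H\bar H-a_N))$. Then for all $N\ge N_0$ and $\eta\ge1$,
\[
 \E|F_N-F_{N_0}|+\eta\,\E|\log m_N(i\eta)-\log m_{N_0}(i\eta)|
 \le C(\log N_0)^{-1/3},
\]
where $C$ depends only on $B$ and $\phi$.
\end{lemma}

\begin{proof}
We follow the spectral parameter along a characteristic, as is done for Wigner
matrices in \cite{vSW}. To pass from $N-1$ to $N$, let $u_N$ be a complex
Brownian motion run for unit time with $|du_N|^2=v\,ds$, where
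$v=1/(N+\alpha)$. Move the centering at speed $\dot a=2v$. Then $dH=J\,du_N$,
and Lemma~\ref{lem:boundary} applies at each time. Enlarging the matrix at the
start of the step changes the trace by $O(N^{-8})$.

Let $f_j$ be the Takagi vectors, $\mu_j=\sigma_j^2$, $e_{jk}=f_j^\top Jf_k$,
and $\phi_j=\phi(\mu_j-a)$. We have
$d(H\bar H)=J\bar H\,du_N+HJ\,d\bar u_N+v\,ds$. In the basis $(f_j)$ the
$(j,k)$ entry has squared increment $(\mu_j+\mu_k)|e_{jk}|^2v\,ds$, and
$\sum_k|e_{jk}|^2=1$. By It\^o's formula the drift of $\tr\phi$ is $v$ times
\[
 -\sum_j\phi_j'+\frac12\sum_{j,k}\frac{\phi_j'-\phi_k'}{\mu_j-\mu_k}
   (\mu_j+\mu_k)|e_{jk}|^2
 =\sum_{j,k}\frac{\mu_k\phi_j'-\mu_j\phi_k'}{\mu_j-\mu_k}\,|e_{jk}|^2,
\]
with the usual convention when $\mu_j=\mu_k$. Treating $|\mu_j-\mu_k|\le1$ and
$|\mu_j-\mu_k|>1$ separately bounds the last quotient in absolute value by
$C(\phi_j\beta_{jk}+\phi_k\beta_{kj})$, where
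\[
 \beta_{jk}=(\mu_k+\mu_k^2)/L\ \text{ if }\mu_j\ge1.5L,\qquad
 \beta_{jk}=1+\mu_k\ \text{ otherwise}.
\]
In the first case \eqref{eq:b1} gives
$\sum_k\beta_{jk}|e_{jk}|^2=(\|HJf_j\|^2+\|H^*HJf_j\|^2)/L\lesssim L^{-2}$.
In the second case $\phi_j\le CN^{-2}$. The quadratic variation of $\tr\phi$
has rate $2v|\sum_j\phi_j'\sigma_je_{jj}|^2$, which is controlled in the same
way by \eqref{eq:b2}. Hence the expected absolute drift and the expected
quadratic variation of $F$ during this step are $\lesssim N^{-1}L^{-2}$.

For $m$, let $\mathcal G=(\lambda-\cH)^{-1}$, and let $W(\lambda)$ be its
first column. This column is a multiple of $(x,\bar y)$ for a $\lambda$-pair
$(x,y)$, and
\[
 \|W(\lambda)\|^2=\|W(\bar\lambda)\|^2=|\im m|/\im\lambda\le2|\lambda||m|/\eta .
\]
Since $\dot\lambda=v/\lambda$, It\^o's formula gives
$dm=W(\bar\lambda)^*(d\cH+\mathcal D\,ds)W(\lambda)$ with
\[
 \mathcal D=\frac v\lambda\operatorname{diag}\Big(
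 J\frac{\bar HH}{z-\bar HH}J,\ J\frac{H\bar H}{z-H\bar H}J\Big).
\]
For $\mu\ge0$ and $\im z\ge1$ we have $|\mu/(z-\mu)|\le2(\mu+\mu^2)/|z|$. By
\eqref{eq:b1} and \eqref{eq:b2}, the expected absolute drift and quadratic
variation of $\eta\log m$ are again $\lesssim N^{-1}L^{-2}$. These bounds sum
over $N>N_0$ to $(\log N_0)^{-1+o(1)}$, and the lemma follows.
\end{proof}

For the rest of this section $h=0$ and $\alpha$ is fixed. Since
$H\bar H=K\bar K+uu^*$, the numbers
\[
 t_{2j-1}=\sigma_j(H)^2-a_N,\qquad t_{2j}=\sigma_j(K)^2-a_N
\]
satisfy $t_1\ge t_2\ge\cdots$. Let $\xi$ be the indicator of
$\bigcup_j[t_{2j},t_{2j-1}]$, so that $\int_{\mathbb R}\xi=\|u\|^2$. The
matrix $K$ is $H$ with its first row deleted and a zero row appended. Cramer's
rule therefore gives
\begin{equation}\label{eq:R}
 R_N(w):=\frac1{m_N(w)}=\lambda\,\frac{\det(z-H\bar H)}{\det(z-K\bar K)}
 =\lambda\exp\int_{\mathbb R}\frac{\xi(x)}{x-w}\,dx .
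\end{equation}
Let $\sM(u)$ be the $2\times2$ block of $(\lambda-\cH)^{-1}$ at the two
coordinates with index $0$. With $z$ held fixed and $\gamma\in\C$, block
inversion gives
\begin{equation}\label{eq:schur}
 \sM(u)=\begin{bmatrix}m_N&Z_1\\ Z_1^\sharp&m_N\end{bmatrix},\qquad
 -\sM(\gamma+\zeta u)^{-1}=
 \begin{bmatrix}-R_N&\gamma+Z_2\\ \bar\gamma+Z_2^\sharp&-R_N\end{bmatrix},
\end{equation}
where $Z^\sharp(w)=\overline{Z(\bar w)}$ and
\[
 Z_1(w)=e_0^\top(z-H\bar H)^{-1}He_0,\qquad
 Z_2(w)=u^\top\bar K(z-K\bar K)^{-1}u .
\]
Finally put $Q=\lim_N(\|u\|^2-a_N/2)$, which exists almost surely.

\begin{lemma}\label{lem:limit}
Each $t_j$ converges in probability to a finite limit $t_j^\infty$. Almost
surely these limits decrease strictly to $-\infty$. Off the real axis $R_N$
converges in probability to a function $R$ without zeros there, and
\begin{equation}\label{eq:Rlimit}
 \frac{R'(w)}{R(w)}=\int_{\mathbb R}\frac{\xi^\infty(x)}{(x-w)^2}\,dx,\qquad
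 w\log\frac{R(w)^2}w\to-2Q\ \text{ in probability as }w=i\eta\to i\infty .
\end{equation}
\end{lemma}

\begin{proof}
Deleting the first $k$ coefficients of $g$ gives the same model with parameter
$\alpha+k$, degree $N-k$, and the same centering. Call this the $k$th shifted
model; $K$ belongs to the first one. By Lemma~\ref{lem:stable}, traces of
$e^{4x}$ and of smooth step functions converge in probability in every shifted
model. So each $t_j$ has a limit in $[-\infty,\infty)$, and only finitely many
limits lie above any level.

The same lemma shows that $\log R_N(i)$ converges. Dominated convergence in
the derivative of \eqref{eq:R} then gives the convergence of $R_N$ and the
first formula in \eqref{eq:Rlimit}. For fixed $N_0$, \eqref{eq:R} gives
$w\log(R_{N_0}^2/w)\to a_{N_0}-2\|P_{\le N_0}g\|^2$. The bound in
Lemma~\ref{lem:stable} is uniform in $\eta$, so the second formula follows. If
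only finitely many $t_j^\infty$ were finite, then $R$ would be rational, which
contradicts $R(w)^2\sim w$.

It remains to exclude ties. Let $n_k(x)$ be the multiplicity of $x$ in the
limiting spectrum of the $k$th shifted model, and let $R^{(k)}$ be the
corresponding limit function. By \eqref{eq:Rlimit}, $R^{(k)}$ extends
meromorphically to $\C$, with order $n_k(x)-n_{k+1}(x)\in\{-1,0,1\}$ at $x$.
Apply Lemma~\ref{lem:stable} with $\phi=e^{4x}$ and parameter $\alpha+k$. For
fixed $N_0$ we have $F_{N_0}\to0$ as $k\to\infty$. Letting $N_0\to\infty$
afterwards shows that the top of the $k$th limiting spectrum decreases to
$-\infty$. Thus, almost surely, for every $x$ we have $n_k(x)=0$ for large
$k$.

By \eqref{eq:schur}, at finite $N$ the function $R^{(0)}R^{(1)}+|u_0|^2$ is
affine in $(u_0,\bar u_0)$, with coefficients independent of $u_0$. Passing to
an almost surely convergent subsequence and using Fubini's theorem, the same
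holds in the limit with meromorphic coefficients. Condition on
$u_1,u_2,\dots$, which determine $R^{(1)}$. At each zero of $R^{(1)}$, the
constant Laurent coefficient of $R^{(0)}R^{(1)}$ is nonzero for almost every
$u_0$. So almost surely every zero of $R^{(1)}$ is a pole of $R^{(0)}$. The
same is true after any number of shifts.

A tie would give an $x$ with $n_0(x),n_1(x)>0$. Take the first $k\ge2$ with
$n_k(x)=0$. Then $n_{k-1}(x)=1$ and $R^{(k-1)}(x)=0$. So $R^{(k-2)}$ has a
pole at $x$, which forces $n_{k-2}(x)=0$, a contradiction.
\end{proof}

\subsection{Integration by Parts}
Put $\nu_j=\alpha$ for odd $j$ and $\nu_j=1-\alpha$ for even $j$. The density
of $u\in\C^{N+1}$ is proportional to $e^{-\mathcal E}$, where
\begin{equation}\label{eq:energy}
 \mathcal E=\sum_k(k+\alpha)|u_k|^2=\alpha\tr H\bar H+(1-\alpha)\tr K\bar K .
\end{equation}
So $\mathcal E=\sum_j\nu_jt_j$ up to a constant. The next lemma says that, in
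the limit, changing variables from $u$ to the leading $t_j$ produces no
Jacobian.

\begin{lemma}\label{lem:ward}
If $j<r$ and $\Phi$ is smooth with compact support in $\{t_1>\dots>t_r\}$,
then
\[
 \E\,(\partial_j\Phi-\nu_j\Phi)(t_1^\infty,\dots,t_r^\infty)=0 .
\]
\end{lemma}

\begin{proof}
We may assume that $r-j$ is odd. Otherwise multiply $\Phi$ by cutoffs in
$t_r-t_{r+1}$ that increase to one, and use Lemma~\ref{lem:limit}. The nonzero
singular values of each of $H$ and $K$ are simple for almost every $u$,
because their discriminants do not vanish at $u=\zeta^N+\zeta^{N-1}$.

Let $\sM=\sM(u)$ if $j$ is odd and $\sM=-\sM(\zeta u)^{-1}$ if $j$ is even.
Denote the first row of $\sM$ by $(V,Z)$, as given in \eqref{eq:schur}. All
sums below run over the indices $k\equiv j\pmod2$, and we call the
corresponding $t_k$ the \emph{poles}. The Takagi factorization gives
\[
 Z(w)=\sum_k\frac{c_k}{w-t_k},\qquad
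 |c_k|=\operatorname*{res}_{w=t_k}V
\]
at every nonzero singular value, while zero singular values have $c_k=0$. The
sum $c=\sum_kc_k$ equals $u_0$ for odd $j$ and $u^\top\bar Ku$ for even $j$.
In both cases $\E|c|^2\le C$, since $\sum_{k,l\ge0}v_kv_lv_{k+l+1}<\infty$ for
$v_k=1/(k+\alpha)$.

\emph{Step 1: exact identities.}
We define a complex vector field $X$, treating the coefficient vectors $u$ and
$\bar u$ as independent variables. For odd $j$ let
$X=\partial/\partial\bar u_0$. For even $j$ let $Xu=\zeta u^2$ and
$X\bar u=-2\bar Ku$. We claim that
\begin{equation}\label{eq:X}
 XV=ZV,\qquad XZ=Z^2,\qquad
 Xt_k=\begin{cases}c_k,&k\equiv j,\\0,&k\not\equiv j.\end{cases}
\end{equation}
For odd $j$ this is the resolvent identity, together with the fact that $K$
does not involve $u_0$. For even $j$ let $D$ be the matrix of multiplication
by $\zeta u$. Comparing entries gives
\[
 Xu=Du,\quad Xu^*=-u^*D-u^\top\bar K,\quad
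 XK=DK+KD^\top+uu^\top,\quad X\bar K=-\bar KD-D^\top\bar K .
\]
The terms containing $D$ form an infinitesimal change of basis, which does not
affect $V$, $Z$, or the $t_k$. The other terms change $K\bar K$ by
$uu^\top\bar K$ and leave $H\bar H=K\bar K+uu^*$ fixed. This proves
\eqref{eq:X}.

The Szeg\H{o} field satisfies
\begin{equation}\label{eq:Y}
 Yt_k=0,\qquad YV=0,\qquad YZ=-i(zZ-c),\qquad Yc_k=-i(a_N+t_k)c_k .
\end{equation}
Indeed, the terms containing $T$ in \eqref{eq:lax} and in $Yu=-iTu$ form a
unitary change of basis. After removing it, $u$ is fixed, $H$ and $K$ move
with velocities $iH\bar HH$ and $iK\bar KK$, and $e_0$ moves with velocity
$iTe_0=iH\bar He_0$. Substituting these in
$Z_1=e_0^*(z-H\bar H)^{-1}H\bar e_0$ and in $Z_2$ gives \eqref{eq:Y}.

Let $\widehat X$ and $\widehat Y$ be the fields on $\C^{N+1}$ obtained by
discarding the components with index greater than $N$. Both are divergence
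free: $\widehat Y$ is Hamiltonian, and no component of $X$ depends on its own
variable. The discarded components do not act on $\mathcal E$, so
$\widehat X\mathcal E=\nu_jc$ and $\widehat Y\mathcal E=0$. Hence
\begin{equation}\label{eq:ibp}
 \E[\widehat XF-\nu_jcF]=0,\qquad\E[\widehat YF]=0
\end{equation}
for locally Lipschitz $F$ whose gradient has polynomial growth.

\emph{Step 2: truncation errors.}
Let $\Delta$ be $X-\widehat X$ or $Y-\widehat Y$. Let $w$ range over a bounded
set at a fixed positive distance from the poles, and let $t_k$ be bounded. We
claim that
\begin{equation}\label{eq:osc}
 |V(w)-V(i)|+|Z(w)-Z(i)|\le C|V(i)|,
\end{equation}
and that on the good events for $u$ and $\zeta u$,
\begin{equation}\label{eq:err}
 |\Delta t_k|\lesssim L^{-1/2},\quad
 |\Delta V(w)|\lesssim L^{-1/2}|V(i)|,\quad
 |\Delta Z(w)|\lesssim L^{-1/2}\big(|V(i)|+|Z(w)|\big).
\end{equation}
Here $\zeta u$ is admissible with $N+1$ in place of $N$ and a larger $B$.

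For odd $j$ let $W(\lambda)$ consist of the two columns of
$(\lambda-\cH)^{-1}$ with index $0$. For even $j$ take these columns for the
symbol $\zeta u$ and multiply them on the right by $\sM(\zeta u)^{-1}$. In
both cases the columns of $W(\lambda)$ are multiples of vectors $(x,\bar y)$
coming from $\lambda$-pairs for the relevant symbol $U\in\{u,\zeta u\}$.
Moreover,
\[
 \sM(\lambda)-\sM(\lambda')=(\lambda'-\lambda)W(\bar\lambda')^*W(\lambda),
 \qquad\delta\sM=W(\bar\lambda)^*\,\delta\cH\,W(\lambda),
\]
where $\cH$ is built from $U$. The first identity gives
$\|W\|^2\le C\sqrt L\,|V(i)|$ at $w=\pm i$. Apart from a constant block in the
even case, $W$ is the resolvent of the Hermitian dilation of $H$ or $K$
applied to fixed vectors. So this bound extends to the stated $w$, and
\eqref{eq:osc} follows because $|\lambda-\lambda'|\le CL^{-1/2}$.

By the second identity, each entry of $\delta\sM$ is a multiple, of size at
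most $C\sqrt L\,|V(i)|$, of
\begin{equation}\label{eq:var}
 \int\overline{\delta U}\,xx'+\int\delta U\,\overline{yy'}
\end{equation}
for two $\lambda$-pairs. The field $X-\widehat X$ vanishes for odd $j$. For
even $j$ it contributes only the second integral, with
$\delta U=P_{>N+1}(U^2)$, and \eqref{eq:b3} applies. For $Y-\widehat Y$ we
have $\delta U=-i\omega$, with $\omega$ as in \eqref{eq:b4} for the symbol
$U$. Apply \eqref{eq:b4} to both integrals, using the $\bar\lambda$-pairs
$(y,x)$ and $(y',x')$ for the second. Up to an error $\lesssim L^{-1}$, the
result is $\kappa\lambda^{-2}$ times the value of \eqref{eq:var} for
$\delta U=iU$. This last variation is a rotation of phase, for which
$\delta V=0$ and $\delta Z=iZ$. This proves the last two bounds in
\eqref{eq:err}.

A Takagi vector $f$ of $H$ gives the pair $(f,f)$ for $U=u$. If $f'$ is a
Takagi vector of $K$, then $f=\zeta f'$ gives the pair $(f,f)$ for
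$U=\zeta u$. In both cases
$\delta(\sigma^2)=\sigma\int(\overline{\delta U}f^2+\delta U\bar f^2)$, and
$\int U\bar f^2=\sigma$ is real. So \eqref{eq:b3} and \eqref{eq:b4} give the
first bound in \eqref{eq:err}. Off the good events all quantities in
\eqref{eq:err} are at most $(L+\|u\|_\infty)^C$. That exceptional set
therefore contributes $o(1)$ to every expectation below.

\emph{Step 3: a moment bound.}
Put $F_0=|Z(i)|^2/(1+|V(i)|^2)$. By \eqref{eq:Y}, $YF_0\ge F_0-|c|^2$. By
\eqref{eq:err} and \eqref{eq:ibp}, $\E[YF_0]=o(1)(1+\E F_0)$. Hence
$\E F_0\le C$.

\emph{Step 4: isolating one pole.}
Let $\varrho=|(i-t_j)V(i)|^2$, take $\chi\in C_c^\infty(0,\infty)$, and put
$\Theta=\Phi(t_1,\dots,t_r)\chi(\varrho)$. By \eqref{eq:X},
$X\Theta=\sum_kc_k\Theta_k$, where
\[
 \Theta_j=\chi\,\partial_j\Phi,\qquad
 \Theta_k=\chi\,\partial_k\Phi+2\Phi\varrho\chi'\re\frac1{i-t_k}\quad(k\ne j),
\]
with $\partial_k\Phi=0$ for $k>r$. Taking residues in $XZ=Z^2$ gives
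$Xc_j=2c_j\sum_{k\ne j}c_k/(t_j-t_k)$. Define
\[
 F=\frac\Theta{c_j},\qquad
 \Lambda_k=\Theta_k-\nu_j\Theta-\frac{2\Theta}{t_j-t_k},\qquad
 \Psi=\sum_{k\ne j}\frac{\Lambda_k}{t_k-t_j}\,\frac{c_k}{c_j}.
\]
Then
$XF-\nu_jcF=\chi(\partial_j\Phi-\nu_j\Phi)+\sum_{k\ne j}\Lambda_kc_k/c_j$. By
\eqref{eq:Y} the last sum equals $iY\Psi$. We obtain the exact identity
\begin{equation}\label{eq:key}
 \chi(\varrho)\,(\partial_j\Phi-\nu_j\Phi)=XF-\nu_jcF-iY\Psi .
\end{equation}

On the support of $\Theta$, the points $t_1,\dots,t_r$ are bounded and
separated, and $|V(i)|$ is bounded above and below. So is $|c_j|$, by
\eqref{eq:R}, because $t_j$ is separated from all other $t_k$ and
$0\le\xi\le1$. Since $t_r$ is not a pole, each pole $t_k$ with $k<r$ is
separated from the other poles, and $c_k$ is a contour integral of $Z$ of the
kind allowed in Step 2. The remaining sums in $\Psi$ have the form
$\sum_{k\ne j}c_k\rho(t_k)$, where $\rho(w)$ is one of
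\[
 (w-t_j)^{-1},\qquad(w-t_j)^{-2},\qquad(w-t_j)^{-1}(w\pm i)^{-1}.
\]
Each such sum is minus the sum of the residues of $Z\rho$ at $t_j$ and
$\pm i$, so it too is a contour integral of that kind.

It follows that $F$ and $\Psi$ are Lipschitz functions of $u$ with compact
support. By \eqref{eq:osc} and \eqref{eq:err}, on the good events
$|\Delta F|+|\Delta\Psi|\lesssim L^{-1/2}(1+F_0)$. By Step 3 and
\eqref{eq:ibp}, the expectation of \eqref{eq:key} tends to zero.
Lemma~\ref{lem:limit} lets us pass to the limit on the left side, and the
limit of $\varrho$ lies in $(0,\infty)$. Finally let $\chi$ increase to one.
\end{proof}

\subsection{Identifying the Limit}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We drop the superscript $\infty$. Multiply the law of $(t_1,\dots,t_r)$ by
$\exp(\sum_{j<r}\nu_jt_j)$. By Lemma~\ref{lem:ward}, the resulting measure has
vanishing distributional derivatives in $t_1,\dots,t_{r-1}$ on the open cone.
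By Lemma~\ref{lem:limit}, the boundary of the cone carries no mass. Hence the
gaps $t_j-t_{j+1}$, $j<r$, are independent exponential variables with rates
$\nu_1+\dots+\nu_j$, and they are independent of $t_r$. As $r$ is arbitrary,
\[
 t_{2j-1}-t_{2j}=\frac{E_j}{\alpha+j-1},\qquad t_{2j}-t_{2j+1}=\frac{E_j'}j
\]
with independent standard exponential variables $E_j,E_j'$. The limit
$t_*=\lim_j(t_{2j}+2\log j)$ exists almost surely and is independent of all
the gaps.

The ratios $S_j/S_{j+1}$ are independent $\mathrm{Beta}(\alpha+j-1,1)$
variables, and $S_j/j\to1$. We may therefore realize the two sequences in the
theorem as
\[
 -\log S_j=\lim_{k\to\infty}\Big(\sum_{l=j}^k\frac{E_l}{\alpha+l-1}-\log k\Big),
 \qquad
 -\log S_j'=\lim_{k\to\infty}\Big(\sum_{l=j}^k\frac{E_l'}l-\log k\Big).
\]
Then $t_{2j-1}=t_*-\log(S_jS_j')$.

We show that $t_*=0$. Put
$\Xi(x)=\int_x^\infty(\xi-\frac12\mathbf 1_{(-\infty,0)})$. For large $k$ we
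have $\Xi(t_{2k})=\sum_{l\le k}E_l/(\alpha+l-1)+t_{2k}/2$, and the gaps tend
to zero. So $\Xi(-\infty)=t_*/2-\log S_1$. Integrating the first formula in
\eqref{eq:Rlimit} gives, as $w=i\eta\to i\infty$,
\[
 \log\frac{R(w)^2}w=\text{const}-2\int_{\mathbb R}\frac{\Xi(x)}{(x-w)^2}\,dx
 =\text{const}-\frac{2\,\Xi(-\infty)+o(1)}w .
\]
The second formula in \eqref{eq:Rlimit} now yields $Q=t_*/2-\log S_1$. But
$(k+\alpha)|g_k|^2$ are independent standard exponential variables, so $Q$ has
the same law as $-\log S_1$. Since $t_*$ is independent of $S_1$, its
characteristic function equals one near the origin. Hence $t_*=0$.

This proves the one-sided limit law for the triangular matrix $H(u)$. Now
write $\bG_n=H(u)+H(b)$ and apply Lemma~\ref{lem:split}. For one-sided noise,
$b-b^{(4)}$ has pointwise variance $O(M_4/N)$. Lemma~\ref{lem:noise}(b) then
gives $\|H(b)\|^2\le1.3L$ with probability tending to one, so $H(b)$ does not
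contribute to the edge. For isotropic noise, $H(u)$ and $JH(b)J$ are
independent triangular matrices with $\alpha=1$ and degrees $N$ and $N-1$.
This gives the two independent copies. Finally,
\[
 \prob[S_1S_1'\ge x]=\E\,e^{-x/S_1}
 =2\,\Gamma(\alpha)^{-1}x^{\alpha/2}\,\mathrm K_\alpha(2\sqrt x),
\]
and $x=e^{-\tau}$ gives \eqref{eq:p}.
\end{proof}

\section{McMillan Degree Lower Bound}
We now insert the limiting quantile into \eqref{eq:weyl}. Fix $\tau$, assume
that $\epsilon$ is known, and for $2\log n+\tau>0$ define
\[
 \widehat\cM_n=\#\big\{j:\sigma_j(\widetilde\bH_n)>\epsilon\sqrt{2\log n+\tau}\big\}.
\]
For example, $p(\tau)>0.95$ at $\tau=5.4$ for isotropic noise, and at
$\tau=4.5$ for one-sided noise with $\alpha=1$.

\begin{theorem}\label{thm:order}
Suppose the noise is isotropic or one-sided.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$,
\[
 \lim_{n\to\infty}\ \inf_{h\in\ell_1}\prob[\,\widehat\cM_n\le\cM(h)\,]=p(\tau).
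\]
\item[(b)] For every $h\in\ell_1$ of finite McMillan degree there is an $n_0$
such that
\[
 \lim_{\epsilon\to0}\ \inf_{n\ge n_0}\prob[\,\widehat\cM_n\ge\cM(h)\,]=1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:weyl} the probability is at least
$\prob[\|\bG_n\|_2^2\le2\log n+\tau]$, with equality for $h=0$. Apply
Theorem~\ref{thm:main}.

(b) Let $r=\cM(h)\ge1$. A summable sequence of finite degree decays
exponentially. So its infinite Hankel matrix has rank $r$ and is the norm
limit of the $\bH_n$. Let $s>0$ be its $r$th singular value, and choose $n_0$
so that $\sigma_r(\bH_n)\ge s/2$ for $n\ge n_0$. Put
$N_0=\lceil\exp(s^2/(100\epsilon^2))\rceil$ and $L_0=\log N_0$. All statements
below hold with probability tending to one as $\epsilon\to0$, uniformly in
$n$.

If $n_0\le n\le N_0$, then $\|\bG_n\|_2\le2\sqrt{L_0}$ by
Theorem~\ref{thm:main}. Weyl's inequality gives
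$\sigma_r(\widetilde\bH_n)\ge2\epsilon\sqrt{L_0}$, which exceeds the
threshold.

Now let $N=n-1\ge N_0$. Delete the coefficients of $h$ beyond index
$\sqrt{N_0}$. This shifts the mean of a Gaussian vector, and changes its law
in total variation by at most
\[
 C\epsilon^{-1}\Big(\sum_{k>\sqrt{N_0}}k|h_k|^2\Big)^{1/2}=o(1).
\]
After this deletion, $h/\epsilon$ satisfies the hypotheses of
Lemma~\ref{lem:stable} with a constant $B$ independent of $\epsilon$. In both
noise models $P_{\le N}g$ is one-sided noise, with $\alpha=1$ in the isotropic
case. Let $H$ be the triangular matrix of $P_{\le N}(h/\epsilon+g)$.

At $N=N_0$, the matrix $H$ is within $O(1/N_0)$ of the sum of its noise part
and a matrix of rank $r$ with $r$th singular value $s/\epsilon$. Weyl's
inequalities and Lemma~\ref{lem:stable}, applied to the noise alone, show that
$\sigma_r(H)^2\ge4L_0$ and that $\tr\phi_0(H\bar H-a_{N_0})$ is bounded in
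probability. Let $\phi_1$ rise smoothly from $0$ at $\tau+1$ to $1$ at
$\tau+2$. Then $\phi_1\le C\phi_0$ and $\tr\phi_1(H\bar H-a_{N_0})\ge r$.

Apply Lemma~\ref{lem:stable} to $\phi_0$ and $\phi_0+\phi_1$. It shows that
$\tr\phi_1$ changes by $o(1)$ in probability between $N_0$ and $N$. So
$\tr\phi_1(H\bar H-a_N)>r-1$, which forces $\sigma_r(H)^2>a_N+\tau+1$. By
Lemma~\ref{lem:split},
$\sigma_r(\widetilde\bH_n)^2/\epsilon^2\ge a_N+\tau+1-o(1)>2\log n+\tau$.
\end{proof}

Thus, given $h$ of finite degree and $\delta>0$, every small enough fixed
$\epsilon$ gives $\widehat\cM_n=\cM(h)$ with probability at least
$p(\tau)-\delta$ for all large $n$. This holds even though
$\|\bH_n\|_2/\|\epsilon\bG_n\|_2\to0$.

\section{Conclusion}
For isotropic and one-sided complex Gaussian noise, the largest singular
values of a random Hankel matrix have an explicit limiting law
(Theorem~\ref{thm:main}). It gives an asymptotically exact threshold for the
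McMillan degree lower bound. Long records raise this threshold and the leading
squared singular values by the same amount, so modes that are clearly visible
in a short record remain visible (Theorem~\ref{thm:order}).

These results are asymptotic. Our error terms decay only like powers of
$\log n$, so for records of moderate length the simulated quantiles proposed
in \cite{Hok} remain the safer choice. The proof uses the variance profile in
two places: Lemma~\ref{lem:noise}(b) keeps the middle antidiagonals away from
the edge, and \eqref{eq:energy} makes the density a function of the singular
values of $H$ and $K$. It does not treat identically distributed noise or real
noise.

\end{document}
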